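# Recursive Counting in Guarded Logic Programs: A Conditional Dichotomy for Near-Linear Evaluation and a Lower Bound on Instantiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alviano, Calimeri, Faber, Leone, and Perri showed that the well-founded model of a logic program with monotone and antimonotone aggregates has polynomial data complexity. We study how far this bound can be lowered for guarded programs with #count aggregates and one bound per group. We identify a structural condition on counting rules, called *shallowness*, under which stratified programs and tight programs can be evaluated on $N$ facts in time $O(N\log^3 N)$. Under the sparse hyperclique hypothesis the condition is exact: every other shape of rule occurs in a negation-free program that cannot be evaluated in time $N^{1+o(1)}$. Under the orthogonal vectors hypothesis, for every $\varepsilon>0$ there is a one-rule program that cannot be evaluated in time $O(N^{2-\varepsilon})$, although a single application of its rule takes near-linear time. Finally, with no hypothesis, we exhibit a shallow rule over $N$ atoms for which every ground substitute has size $\Omega(N^2/\log N)$. The substitute may use auxiliary atoms and arbitrary monotone and antimonotone aggregates, but it must be correct whichever input atoms are true or undefined.

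## 1. Introduction

Aggregates let a logic program speak about the size of a set, and recursion lets that set depend on the conclusions being drawn. Alviano, Calimeri, Faber, Leone, and Perri (2011) extended unfounded sets and the well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) to programs whose aggregates are monotone or antimonotone, called $\mathrm{LP}^{\mathcal A}_{m,a}$ programs. They showed that data complexity is polynomial, as it is without aggregates. Their system first instantiates the program and then computes a fixpoint. They tested it on the Attacks problem, in which a player wins if at most $M$ winners attack it:

$$win(X) \leftarrow max(M),\ player(X),\ \#\mathtt{count}\{Y : attacks(Y,X),\, win(Y)\}\le M.$$

This rule has an instantiation of linear size. When the symbolic set contains a proper join, the instantiation can be much larger than the data. Many joins can nevertheless be counted in near-linear time without being listed, namely the free-connex ones (see Mengel, 2021). One may therefore hope to compute well-founded models in near-linear time for all aggregates of that kind.

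We show that, under standard hypotheses, this hope fails, and we determine exactly where. For example, replace the attacks in the rule above by chains of attacks that start at a winner. For chains of length two, the well-founded model can still be computed in near-linear time. Recursion through a count of chains of length three can detect triangles in a graph.

The contributions are the following. All concern the guarded programs of Section 2, which have one bound per group.

- We define *shallow* counting rules. Stratified programs and tight programs with shallow rules can be evaluated in time $O(N\log^3N)$, and all programs with shallow rules in time $O(N^2\log^3N)$ (Theorem 6).
- Under the sparse hyperclique hypothesis, no other shape of rule admits evaluation in time $N^{1+o(1)}$ in all negation-free programs (Theorem 10). For acyclic shapes, only the hardness of triangle detection is needed.
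- For free-connex rules, recounting after every change evaluates stratified programs and tight programs in time $O(N^2)$. Under the orthogonal vectors hypothesis, no smaller exponent works for all of them (Theorem 11).
- Unconditionally, near-linear time cannot be reached by first replacing each rule by a ground program that is correct in every context. For a shallow rule with two atoms in its symbolic set, the ordinary quadratic instantiation is optimal up to a logarithmic factor (Theorem 13).

Section 2 introduces the language, and Section 3 gives the algorithm. Section 4 proves the lower bounds on time, and Section 5 the lower bound on instantiation. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Guarded Programs with Counting Aggregates

### 2.1 Syntax

Predicates are *extensional* or *intensional*, and only intensional predicates occur in rule heads. A *database* is a set of $N$ extensional facts. We identify lists of distinct variables with sets.

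**Definition 1 (Guarded Program)** A guarded program is a finite set of rules of two kinds.

1. An aggregate-free rule with a positive extensional body atom, its *guard*, that contains all variables of the rule.
2. A *counting rule*
$$h(X)\leftarrow g(X,K),\ \#\mathtt{count}\{Y : p_1(Z_1),\dots,p_q(Z_q)\}\prec K,$$
where the guard $g$ is extensional and $\prec\ \in\{\ge,>,\le,<\}$. Each of $X,Y,Z_1,\dots,Z_q$ is a list of distinct variables other than $K$. The list $Y$ is nonempty, disjoint from $X$, and contained in $\bigcup_i Z_i$. The predicates $p_i$ are arbitrary and may be repeated.

A fact $g(x,k)$ declares a *group* $x$ with integer *bound* $k$. We require each group to have one bound. Several bounds can be expressed by adding an identifier to $X$. The Attacks rule has this form once $max$ and $player$ are merged into one guard.

The *count* of $x$ over a set of atoms is the number of distinct values of $Y$ that, together with $X=x$, extend to an assignment placing every $p_i(Z_i)$ in the set. By shifting bounds, we may assume that $\prec$ is $\ge$ or $<$.

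Positive standard literals and literals with $\ge$ are *monotone*. Negative standard literals and literals with $<$ are *antimonotone*. The head predicate of a rule depends monotonically or antimonotonically on the predicates in its body, according to the literal in which they occur. A program is:

- *positive* if it has no antimonotone dependency;
- *stratified* if no cycle of dependencies contains an antimonotone one;
- *tight* if no cycle consists of monotone dependencies only.

The Attacks program is tight.

### 2.2 Well-Founded Semantics

We recall what we need from Alviano et al. (2011). An interpretation $I$ is a consistent set of ground standard literals. A literal is true (false) in $I$ if it is true (false) in every total extension of $I$.

By their Lemma 18, a monotone literal is true in $I$ exactly when it holds with all undefined atoms made false. It is false in $I$ exactly when it fails with all undefined atoms made true. Thus "count $\ge k$" is true when the count over the true atoms is at least $k$, and false when the count over the non-false atoms is below $k$. For "count $<k$" the two outcomes are exchanged.

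A set $U$ of atoms is *unfounded* with respect to $I$ if every ground rule with head in $U$ has either

1. an antimonotone body literal that is false in $I$, or
2. a monotone body literal that is false in $I[U]$, the result of making all atoms of $U$ false in $I$.

There is a greatest unfounded set $GUS(I)$. The interpretation $\mathcal W(I)$ consists of the heads of the rules whose bodies are true in $I$, together with the negations of the atoms of $GUS(I)$. The operator $\mathcal W$ is monotone. Its least fixpoint, reached by iteration from $\emptyset$, is the *well-founded model*. For a positive program, the true atoms of this model form the least model.

By their Theorem 20, the complement of $GUS(I)$ is the least set $S$ with the following closure property: the head of a rule is in $S$ whenever no antimonotone body literal is false in $I$ and all monotone body literals hold over those atoms of $S$ that are not false in $I$.

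### 2.3 Shapes

The *shape* of a counting rule is the hypergraph with edges $X,Z_1,\dots,Z_q$, together with the sets $X$ and $Y$. The variables of $V=X\cup Y$ are *visible*. Two distinct variables are *adjacent* if they share an edge. We write $nb[v]$ for the set consisting of $v$ and its neighbors.

A hypergraph is *acyclic* if it has a *join tree*, that is, a tree on its edges in which the edges containing any given variable are connected. This holds if and only if the adjacency graph is chordal and every clique lies in an edge (Beeri, Fagin, Maier, & Yannakakis, 1983).

An acyclic shape is *free-connex* if it stays acyclic when $V$ is added as an edge. An acyclic shape that is not free-connex has a chordless path of length at least two whose ends are visible and whose inner variables are not (Bagan, Durand, & Grandjean, 2007; Brault-Baron, 2013).

**Definition 2 (Shallow Shape)** A variable $v$ is *central* if $X\subseteq nb[v]$. A shape is *shallow* if it is free-connex and, in every chordless path $a,b,c,d$ of visible variables, both $b$ and $c$ are central.

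**Example 1** Let $A$ be the only group variable, and let all other variables be counted. All the following shapes are free-connex.

| Conjunction | Shallow |
|---|---|
| $e(A,B),\ p(B)$, as in Attacks | yes |
| $e(A,B),\ e(B,C),\ p(C)$ | yes |
| $e(A,B),\ e(B,C),\ e(C,D),\ p(D)$ | no |
| $r(B,C),\ s(A,C,D),\ t(D,E)$ | yes |
| $r(B,C),\ s(C,D),\ t(D,E)$ | no |

In addition, every free-connex shape in which each atom contains all of $X$ is shallow.

### 2.4 Cost Model and Hypotheses

To *evaluate* a program is to list the true atoms and the undefined atoms of its well-founded model on a given database. The program is fixed. We use a word RAM with $O(\log N)$-bit words, and assume that each constant occupies $O(1)$ words. The two hypotheses below are used only in Section 4.

**Hypothesis 1 (Sparse Hyperclique)** For no $k\ge3$ can one decide in time $m^{1+o(1)}$ whether a $(k-1)$-uniform hypergraph with $m$ edges has $k$ vertices all of whose $(k-1)$-subsets are edges.

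The case $k=3$ is triangle detection. Hypotheses of this form underlie the known dichotomies for nonrecursive queries (Brault-Baron, 2013; Mengel, 2025).

**Hypothesis 2 (Orthogonal Vectors)** For every $\varepsilon>0$ there is $c$ such that no $O(n^{2-\varepsilon})$-time algorithm decides whether two lists of $n$ Boolean vectors of dimension $c\log n$ contain an orthogonal pair, one vector from each list.

This follows from the strong exponential time hypothesis (Williams, 2005).

## 3. Near-Linear Evaluation of Shallow Rules

We first reduce evaluation to a data structure problem, and then solve that problem for shallow shapes.

### 3.1 From Monitors to Well-Founded Models

**Definition 3 (Monitor)** Fix a shape. The input consists of $O(N)$ groups with their bounds, and $O(N)$ candidate tuples for each atom. In an *increasing run*, tuples start inactive and are activated one at a time. In a *decreasing run*, they start active and are deactivated one at a time. Counts are taken over the active tuples. A *monitor* reports the initial value of "count $\ge$ bound" for every group. After each update, and before seeing the next, it reports the groups for which this value has changed.

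**Proposition 1** Suppose that each counting rule of a guarded program has a monitor that handles any run in total time $\tau(N)\ge N\log N$. Then the program can be evaluated in time $O(N\tau(N))$. If it is stratified or tight, it can be evaluated in time $O(\tau(N))$.

**Proof.** Only $O(N)$ rule instances have a guard that is a fact. Their heads and the facts are the *candidate* atoms. All other atoms form an unfounded set, so we start with these false and the facts true. We build the $O(N)$ instances, treating each aggregate literal as a single symbol. We then alternate two steps on the current interpretation $I$.

*Propagation* repeatedly makes a head true when its body is true, and makes an atom false when each of its rules has a false body literal. For each counting rule, an increasing run follows the true atoms and a decreasing run follows the non-false atoms. Together they give the values of the aggregate literals. With a counter for each rule instance and each atom, propagation takes time $O(\tau(N))$.

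*Elimination* makes $GUS(I)$ false. We compute the complement of this set by the closure described in Section 2.2, using a fresh increasing run for each monotone counting rule. This also takes time $O(\tau(N))$.

Since $\mathcal W$ is monotone, both steps derive only literals of the well-founded model. If elimination adds nothing after a propagation, then $\mathcal W(I)\subseteq I$, so $I$ is the well-founded model. This happens within $O(N)$ rounds.

Suppose that the program is tight and $I$ is closed under propagation. If an unfounded set $U$ contains a non-false atom, choose one whose predicate is minimal with respect to monotone dependency. That atom has a rule with no false body literal. By minimality, the monotone literals of this rule have the same value in $I[U]$ as in $I$. This contradicts unfoundedness, so the first propagation already yields the model.

Suppose that the program is stratified, and that $I$ is closed under propagation and total on all strata below $i$. Let $U$ be the set of undefined atoms of stratum $i$. Each rule with head in $U$ has a body literal that is not true. If this literal is antimonotone, it concerns lower strata and is false in $I$. If it is monotone, it is false in $I[U]$. Hence $U$ is unfounded, and each round settles a further stratum. □

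### 3.2 Constructing Monitors

The first step is the usual semijoin reduction (Yannakakis, 1981), carried out as the run proceeds. Let $\mathcal G$ be the adjacency graph restricted to $V$.

**Lemma 2** For a free-connex shape, monitoring reduces, with total overhead $O(N\log N)$, to the case in which all variables are visible and the atoms are the maximal cliques of $\mathcal G$.

**Proof.** Treat the set of groups as an atom on $X$ whose tuples are always active. Take a join tree for the shape with $V$ added, and root it at $V$. Call a tuple of a non-root node *supported* if it is active and, in each child node, some supported tuple agrees with it.

For each child $e$ of the root, introduce an atom on $e\cap V$. A tuple of this atom is active when it is the projection of a supported tuple of $e$. By the join tree property, an assignment to $V$ extends to a solution of the original conjunction exactly when all its projections onto the new atoms are active.

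Every clique of $\mathcal G$ lies in an original edge, and hence in a new one. So the maximal new edges are the maximal cliques of $\mathcal G$. Keep one atom for each of them. Absorb every other atom into a kept atom containing it, by requiring the corresponding projection to be active.

These definitions form an AND/OR circuit with $O(N)$ wires, in which tuples sharing a key share one OR gate. The circuit is built by sorting. During a run each gate changes at most once, so all changes can be propagated in linear total time. □

Counts can now be computed by an arithmetic circuit that follows a join tree rooted at an atom containing $X$. For each tuple, multiply its activity bit by the appropriate sum from each child. For each value of the variables shared with the parent, add up the products of the matching tuples. At the root, add up by group. We call this the *join tree circuit*. It has constant depth and $O(N)$ wires, and its product gates may be taken to have two inputs.

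Re-evaluating this circuit after each of the $O(N)$ updates is a monitor. Proposition 1 then gives a first bound.

**Corollary 3** A free-connex counting rule can be applied once in time $O(N\log N)$. A stratified or tight guarded program with free-connex counting rules can be evaluated in time $O(N^2)$.

For shallow shapes we can separate the data owned by a single group from the data shared between groups.

**Lemma 4** For a shallow shape in the form of Lemma 2, there are $O(N)$ integer quantities, called *sensors*, with the following properties.

1. Sensors lie between $0$ and $N^{O(1)}$ and move in the direction of the run. Each update changes at most one sensor, and is processed in time $O(\log N)$.
2. The count of each group $x$ is computed from the sensors by a constant-depth circuit of sums and binary products with $s_x$ wires, where $\sum_x s_x=O(N)$.

The sensors and circuits can be built in time $O(N\log N)$.

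**Proof.** We start with an observation about neighborhoods. Let $y$ be non-central and adjacent to $z$. Then $nb[y]$ and $nb[z]$ are comparable under inclusion. Otherwise, choose $a\in nb[y]\setminus nb[z]$ and $d\in nb[z]\setminus nb[y]$. By chordality $a$ and $d$ are not adjacent, so the path $a,y,z,d$ violates shallowness. Moreover, if $z$ is central, then $nb[y]\subseteq nb[z]$, because the reverse inclusion would make $y$ central.

Let $C$ be a connected set of non-central variables, and let $\partial C$ be the set of its neighbors outside $C$. Choose $y_C\in C$ with $nb[y_C]$ as large as possible. Every neighbor $z\in C$ of $y_C$ satisfies $nb[z]\subseteq nb[y_C]$. Since $C$ is connected, it follows that
$$nb[y_C]=C\cup\partial C.$$

Call $C$ a *branch* if every $z\in\partial C$ satisfies $C\cup\partial C\subseteq nb[z]$. Consider a component $C$ of the non-central part of $\mathcal G$. Each $z\in\partial C$ is central and adjacent to $y_C$, so $nb[y_C]\subseteq nb[z]$. Thus $C$ is a branch, and we call it a *top branch*. If $C$ is any branch, each component $C'$ of $C\setminus\{y_C\}$ is again a branch, with $\partial C'=\partial C\cup\{y_C\}$.

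A maximal clique that meets a branch $C$ lies in $C\cup\partial C$, and therefore contains $\partial C\cup\{y_C\}$. If $C=\{y_C\}$, it equals this set. Otherwise it meets exactly one component of $C\setminus\{y_C\}$.

For an assignment $u$ to $\partial C$, let $w_C(u)$ be the number of assignments to $C$ that, together with $u$, make all atoms meeting $C$ active. If $C=\{y_C\}$, this is a number of active tuples of one atom. Otherwise,
$$w_C(u)=\sum_b\ \prod_{C'} w_{C'}(u,b),$$
where $b$ ranges over the values of $y_C$ and $C'$ over the components of $C\setminus\{y_C\}$.

An updated tuple determines both $u$ and $b$ at every branch that its atom meets. It therefore changes one summand at each of constantly many levels. Only projections of candidate tuples can have nonzero values. Hence all $w_C(u)$ can be maintained exactly in time $O(\log N)$ per update.

Call an atom *owned* if all its variables are central. An owned atom contains $X$, because its union with $X$ is a clique. Conversely, a clique containing $X$ has only central variables. The owned atoms are thus the maximal cliques of the chordal graph on the central variables, and so they have a join tree. Every other atom meets exactly one top branch.

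The sensors are the activity bits of the owned tuples and the values $w_C(u)$ of the top branches. This proves (1).

For a top branch $C$, the set $\partial C\cup X$ is a clique. Assign $C$ to an owned atom containing this set. For a group $x$, form the join tree circuit of the owned tuples with $X=x$. In the product for a tuple $t$, include the factor $w_C(t|_{\partial C})$ for each branch $C$ assigned to its atom. The resulting circuit computes the count of $x$. Each owned tuple belongs to at most one group, which proves (2). □

A sensor may feed many groups, so we cannot afford to report each of its changes to all of them. Instead, a group sets an *alarm* at the sensor value at which it wants to be notified. Each sensor keeps its alarms in a search tree. Setting, cancelling, or firing an alarm takes time $O(\log N)$.

**Lemma 5** In the setting of Lemma 4, a group $x$ can detect exactly when its comparison changes, using $O((s_x+1)\log^2N)$ arithmetic and alarm operations in total.

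**Proof.** The group works in phases. At the start of a phase, it cancels its alarms and evaluates its circuit exactly, obtaining a value $v^0$ at each gate $v$. If the comparison has changed, it reports this. If the comparison can no longer change in the direction of the run, it stops. Otherwise, let $\Delta\ge1$ be the distance that the output must move for the comparison to change.

Write $\delta(v)=|v-v^0|$. Let $\lfloor t\rfloor_2$ be the largest power of two not exceeding $t$, with $\lfloor0\rfloor_2=0$. During the phase the group maintains the estimates
$$
\eta(v)=\begin{cases}
\lfloor\delta(v)\rfloor_2 & \text{if $v$ is a sensor},\\
\lfloor\sum_i\eta(v_i)\rfloor_2 & \text{if } v=\sum_i v_i,\\
\lfloor a^0\eta(b)+\eta(a)b^0+\eta(a)\eta(b)\rfloor_2 & \text{if } v=ab.
\end{cases}
$$
One alarm per sensor, reset after each firing, keeps the first line up to date.

We claim that $\delta(v)/\kappa\le\eta(v)\le\kappa\,\delta(v)$ for a constant $\kappa>1$ that depends only on the depth. All gates move in the same direction, so $\delta$ is additive at sum gates. At a product gate, put $\sigma=a^0\delta(b)+\delta(a)b^0$ and $\pi=\delta(a)\delta(b)$. In an increasing run, $\delta(v)=\sigma+\pi$. In a decreasing run, $\delta(v)=\sigma-\pi$ and $\pi\le\sigma/2$. In both cases
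$$\delta(v)\le\sigma+\pi\le3\delta(v).$$
Thus an error factor $\kappa'$ at the inputs of a gate becomes at most $6\kappa'^2$ at its output, and the claim follows by induction.

The phase ends as soon as the output estimate reaches $\Delta/\kappa$. Until then, the output has moved by less than $\Delta$, so no change is missed. When the phase ends, the output has moved by at least $\Delta/\kappa^2$. Initially $\Delta\le N^{O(1)}$, so there are $O(\log N)$ phases.

Within a phase, each estimate is nondecreasing, polynomially bounded, and either zero or a power of two. It therefore changes $O(\log N)$ times. Each change costs $O(1)$ per outgoing wire, provided that sum gates store their unrounded totals. □

Lemmas 2, 4, and 5 give a monitor with total time $O(N\log^3N)$. Proposition 1 now yields the upper bound.

**Theorem 6** A guarded program whose counting rules are shallow can be evaluated deterministically in time $O(N^2\log^3N)$. If it is stratified or tight, it can be evaluated in time $O(N\log^3N)$.

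## 4. Lower Bounds on Evaluation Time

A positive program never retracts an atom, so it cannot clear its workspace between two tests. Our reductions represent a changing value by the difference of two growing counters. They arrange for everything accumulated so far to contribute a known amount to the count, and that amount is built into the bound.

### 4.1 Simulating a Sequence of Tests

A *schedule* for a shape is a sequence of steps $1,\dots,M$. Step $i$ activates some tuples and names a new group $x_i$ with bound $k_i$. The schedule *succeeds* if, for every $i$, the count of $x_i$ over the tuples activated in steps $1,\dots,i$ is at least $k_i$.

**Lemma 7** For each shape there is a positive guarded program, with one counting rule of that shape, that decides whether a schedule succeeds. The database has size linear in the schedule. There is also a tight program with this property whose counting rule is antimonotone.

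**Proof.** Take distinct predicates $p_1,\dots,p_q$ and the rules
$$
\begin{aligned}
h(X)&\leftarrow g(X,K),\ \#\mathtt{count}\{Y:p_1(Z_1),\dots,p_q(Z_q)\}\ge K.\\
p_j(Z_j)&\leftarrow due_j(T,Z_j),\ tick(T). \qquad (1\le j\le q)\\
tick(T)&\leftarrow first(T).\\
tick(T')&\leftarrow next(T,T',X),\ tick(T),\ h(X).
\end{aligned}
$$
The database contains $first(1)$, the facts $next(i,i+1,x_i)$ and $g(x_i,k_i)$, and a $due_j$ fact for each activation.

If the schedule succeeds, then $tick(M+1)$ is derived, by induction on the steps. Suppose instead that test $i$ fails. Take the ticks $1,\dots,i$, the tuples activated up to step $i$, and the $h$-atoms whose bounds these tuples reach. Together with the facts, they form a model. Hence $tick(M+1)$ is not in the least model.

For the tight program, use $<$ in the counting rule and call its head $low(X)$. Add the rule $stop(T)\leftarrow time(T),\ \mathtt{not}\ tick(T)$, with a $time$ fact for each step. In the last rule, replace $tick(T),\ h(X)$ by $\mathtt{not}\ stop(T),\ \mathtt{not}\ low(X)$.

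By the proof of Proposition 1, propagation computes the well-founded model of this program. It makes $stop(i)$ false exactly when $tick(i)$ is true. It makes $low(x_i)$ false exactly when the count over the true atoms reaches $k_i$. So it derives the same ticks as before. □

### 4.2 The Dichotomy

We *embed* a pattern in a shape as follows. All variables outside the pattern take the constant value $0$. In the patterns of the next proof, an atom contains at most two pattern variables. If it contains two, they are adjacent, and the atom receives the relation specified for that pair. If it contains one, the atom receives the whole domain of that variable. If it contains none, it receives the all-zero tuple.

**Theorem 8** Let a shape be free-connex but not shallow. From a graph with $m$ edges one can build, in time $O(m\log^2m)$, a schedule of size $O(m\log m)$ for this shape that succeeds if and only if the graph has no triangle.

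**Proof.** We first show that the visible variables contain one of two patterns:

- (I) a chordless path $x,b,c,d$ with $x\in X$;
- (II) a chordless path $a,b,c,d$ and a variable $x\in X$ such that $nb[x]$ is disjoint from the path.

By assumption and symmetry, there are a chordless path $a,b,c,d$ and a variable $x\in X\setminus nb[c]$. By chordality, $x$ is not adjacent to both $b$ and $d$. If it is adjacent to one of them, then $x,b,c,d$ or $x,d,c,b$ has pattern (I). Otherwise $x\ne a$. If $x$ is then adjacent to $a$, the path $x,a,b,c$ has pattern (I). In the remaining case we have pattern (II).

*Counters.* After deleting isolated vertices and padding, assume that the graph has vertex set $\Omega=\{1,\dots,n\}$, where $n=O(m)$ is a power of two. Let $\Gamma(v)$ be the set of neighbors of $v$. For $J\subseteq\Omega$, put
$$\mu_t(J)=\sum_{s=1}^t|\Gamma(s)\cap J|,\qquad \lambda_t(v)=|\Gamma(t)\cap\Gamma(v)|.$$
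Then $\lambda_t(v)=\mu_t(\Gamma(v))-\mu_{t-1}(\Gamma(v))$. The graph has no triangle exactly when $\lambda_t(v)=0$ for all $t$ and all $v\in\Gamma(t)$.

For each dyadic interval $J$ of $\Omega$, create two *columns* $(+,J)$ and $(-,J)$. At stage $t\in\{1,\dots,n\}$, their *multiplicities* are $\mu_t(J)$ and $\mu_{t-1}(J)$, respectively. Multiplicities never decrease. Each vertex lies in $O(\log n)$ dyadic intervals, so their final sum is $O(m\log m)$.

For each vertex $v$, partition $\Omega\setminus\Gamma(v)$ into $O((|\Gamma(v)|+1)\log n)$ dyadic intervals. Create a *row* $(+,v)$. It is incident to $(+,J)$ for each interval $J$ of this partition, and to $(-,\{w\})$ for each $w\in\Gamma(v)$. Create a row $(-,v)$ in the same way with the signs exchanged. There are $O(m\log m)$ incidences in total.

The *load* of a row is the sum of the multiplicities of its columns. At stage $t$,
$$
\mathrm{load}(+,v)=\mu_t(\Omega)-\lambda_t(v),\qquad
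\mathrm{load}(-,v)=\mu_{t-1}(\Omega)+\lambda_t(v). \tag{1}
$$

In both patterns, $b$ ranges over rows and $c$ over columns, and the pair $b,c$ receives the incidence relation. The pair $c,d$ represents multiplicities: a column $\gamma$ of multiplicity $j$ has the active tuples $(\gamma,1),\dots,(\gamma,j)$. Relations that do not change are activated in the first step.

*Pattern (I).* There is one step for each pair $(t,v)$ with $v\in\Gamma(t)$, in order of increasing $t$. It brings the multiplicities to stage $t$. Its group has $x=(t,v)$, and the relation on $x,b$ pairs this value with the single row $(+,v)$. If $b\in X$, the group itself specifies this row.

The variables $c$ and $d$ are counted, because they are visible and lie outside $nb[x]$. By (1), the count is $\mu_t(\Omega)-\lambda_t(v)$. We set the bound to $\mu_t(\Omega)$.

*Pattern (II).* Here $a,b,c,d$ are all counted. There is one step for each stage $t$, with group $x=t$. The pair $a,b$ represents row multiplicities: row $(+,v)$ has multiplicity $\mu_t(\{v\})$, and row $(-,v)$ has multiplicity $\mu_{t-1}(\{v\})$. By (1), the count is
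$$
\mu_t(\Omega)^2+\mu_{t-1}(\Omega)^2-\sum_{v\in\Gamma(t)}\lambda_t(v).
$$
We set the bound to $\mu_t(\Omega)^2+\mu_{t-1}(\Omega)^2$.

In both cases the bounds are computed from the vertex degrees alone. All tests succeed exactly when the graph has no triangle. □

The remaining shapes are hard without recursion. The next proof adapts standard embeddings (Bagan et al., 2007; Brault-Baron, 2013).

**Proposition 9** Let a shape not be free-connex. Then, for some $k\ge3$, the problem in Hypothesis 1 reduces in near-linear time to $O(\log m)$ evaluations of a nonrecursive monotone rule of that shape on databases of size $O(m)$. If the shape is acyclic, one can take $k=3$.

**Proof.** Use distinct extensional predicates $p_j$.

Suppose that the shape is cyclic. Give every group the bound $1$, and treat the set of groups as one more relation. Some head is then true exactly when the join of all the relations is nonempty. If there is a chordless cycle of length at least four, embed it, placing the symmetric edge relation $E$ of a graph on three of its pairs and equality on the others. The join is nonempty exactly when the graph has a triangle.

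If there is no such cycle, some minimal clique lies in no edge. It has $k\ge3$ variables, and each $k-1$ of them lie in an edge. Fix all other variables to $0$. On an edge containing $j$ clique variables, allow all ordered $j$-tuples of distinct vertices that lie in a common edge of the input hypergraph. The join is nonempty exactly when the required $k$ vertices exist.

Suppose now that the shape is acyclic. Embed a chordless path of length at least two with visible ends and invisible inner variables. Place $E$ on its first pair, a relation $E'$ on its last pair, and equality on the others. At most one variable of the path is in $X$, and the sum of all group counts is $|E\circ E'|$. A simultaneous binary search on the bounds finds all counts in $O(\log m)$ evaluations.

Do this for $E'=E$ and for $E'=E\cup\mathrm{id}$. The results are $|E\circ E|$ and $|(E\circ E)\cup E|$. They differ by $|E|$ exactly when the graph has no triangle. □

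**Theorem 10 (Dichotomy)** Under Hypothesis 1, the following are equivalent for every shape.

1. The shape is shallow.
2. Every stratified or tight guarded program whose counting rules have this shape can be evaluated in time $O(N\log^3N)$.
3. Every positive guarded program with a single counting rule, of this shape, can be evaluated in time $N^{1+o(1)}$.

For acyclic shapes, the case $k=3$ of the hypothesis suffices.

**Proof.** Theorem 6 shows that (1) implies (2). Positive programs are stratified, so (2) implies (3). If (1) fails and the shape is free-connex, then (3) contradicts the hypothesis by Lemma 7 and Theorem 8. If the shape is not free-connex, it does so by Proposition 9. □

### 4.3 Quadratic Time Is Needed

We now show that the exponent in Corollary 3 cannot be lowered uniformly.

**Theorem 11** Under Hypothesis 2, for every $\varepsilon>0$ there is a positive guarded program that cannot be evaluated in time $O(N^{2-\varepsilon})$ and consists of one free-connex counting rule. Its intensional predicate is unary and its extensional predicates are binary.

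**Proof.** We may assume $\varepsilon<1$. Let $c$ be the constant that Hypothesis 2 provides for $\varepsilon/2$, and fix an integer $L\ge4c/\varepsilon$. The rule is
$$
on(X)\leftarrow g(X,K),\ \#\mathtt{count}\Big\{B,U_1,T_1,\dots,U_L,T_L:\ \bigwedge_{\ell=1}^L \big(e_\ell(B,U_\ell),\,f(U_\ell,T_\ell),\,on(T_\ell)\big)\Big\}\ge K.
$$
Its adjacency graph is a forest and all its variables are visible, so it is free-connex.

Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ be the given vectors. Split the coordinates into $L$ blocks of nearly equal size. For a Boolean vector $\gamma$ on block $\ell$, let $z_t(\ell,\gamma)$ be $1$ if $\alpha_t$ is orthogonal to $\gamma$ on that block, and $0$ otherwise. Put $z_0=0$. The database has the following facts.

- For each $j$ and each $s\in\{-1,1\}^L$ with $\prod_\ell s_\ell=-1$, the relation $e_\ell$ links $(j,s)$ to $(\ell,\beta_j|_\ell,s_\ell)$.
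- For $1\le t\le n$ and $\sigma=\pm1$, the relation $f$ links $(\ell,\gamma,\sigma)$ to $(t,i)$ whenever
$$1\le i\le1+\sigma\big(z_t(\ell,\gamma)-z_{t-1}(\ell,\gamma)\big).$$
- For $1\le t\le n+1$ and $i\in\{1,2\}$, the group $(t,i)$ has bound $k_t=2^{L-1}n(t-1)^L$.

There are $N=O(n^{1+c/L})$ facts, and they can be produced in time $O(n^{1+c/L}\log n)$.

Suppose that $on$ holds exactly for the groups with first component at most $t$, where $0\le t\le n$. By telescoping, $(\ell,\gamma,\sigma)$ is linked to exactly $t+\sigma z_t(\ell,\gamma)$ such groups. Every group therefore has the count
$$
\sum_{j=1}^n\ \sum_{s:\,\prod s_\ell=-1}\ \prod_{\ell=1}^L\big(t+s_\ell\, z_t(\ell,\beta_j|_\ell)\big).
$$

Expand the product. For $S\subseteq\{1,\dots,L\}$, the sum of $\prod_{\ell\in S}s_\ell$ over the permitted $s$ is $2^{L-1}$ if $S$ is empty, $-2^{L-1}$ if $S$ is the whole set, and $0$ otherwise. Hence the count equals
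$$2^{L-1}(nt^L-o_t)=k_{t+1}-2^{L-1}o_t,$$
where $o_t$ is the number of vectors $\beta_j$ orthogonal to $\alpha_t$, and $o_0=0$.

The bounds $k_t$ increase strictly. So the next application of the rule adds exactly the two groups of time $t+1$ if $o_t=0$, and nothing otherwise. Thus $on((n+1,1))$ is true exactly when there is no orthogonal pair.

Since $(1+c/L)(2-\varepsilon)\le2-\varepsilon/2$, evaluation in time $O(N^{2-\varepsilon})$ contradicts the choice of $c$. □

## 5. A Lower Bound on Instantiation

The algorithm of Section 3 never builds the ground sets of the aggregates. One could try to reach the same running time with a better instantiator, which would share work between groups by means of auxiliary atoms. We show that this fails for the shallow rule
$$h(X)\leftarrow g(X,K),\ \#\mathtt{count}\{Y,Z: r(X,Y),\,s(Y,Z)\}\ge K. \tag{2}$$

Fix the groups, their bounds, and a set $\mathcal A$ of *input atoms*, the candidates for $r$ and $s$. Let $G$ be a ground $\mathrm{LP}^{\mathcal A}_{m,a}$ program with no head in $\mathcal A$. For $J\subseteq\mathcal A$, let $W(J)$ be the well-founded model of
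$$G\ \cup\ J\ \cup\ \{a\leftarrow\mathtt{not}\ a\mid a\in\mathcal A\setminus J\}.$$
In this model the atoms of $J$ are true, and the other input atoms are undefined.

**Definition 4 (Ground Substitute)** The program $G$ is a *ground substitute* for (2) if, for every $J\subseteq\mathcal A$ and every group $x$, we have $h(x)\in W(J)$ exactly when the count of $x$ over $J$ reaches its bound. Its *size* is the number of occurrences of standard atoms in its bodies, including those inside ground sets.

A substitute may use auxiliary atoms, recursion, negation, and any monotone or antimonotone aggregates. It may depend arbitrarily on $\mathcal A$ and on the bounds, but not on $J$. Some such restriction is necessary, since otherwise the instantiator could simply compute the answer.

The ordinary instantiation over $\mathcal A$ is a substitute of size $O(N^2)$, where $N$ counts the groups and the input atoms. Any compilation of it into an aggregate-free program that preserves the well-founded semantics in these contexts is also a substitute.

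The following lemma says that a difference between two well-founded models can be traced back toward the inputs. A *literal on* an atom $a$ is $a$ or $\mathtt{not}\ a$.

**Lemma 12** Let $J,J'\subseteq\mathcal A$ and $D=W(J)\setminus W(J')$. Let $E\subseteq D$ be nonempty and contain no literal on an input atom. Then there is a rule of $G$ such that $E$ contains a literal on its head and $D\setminus E$ contains a literal on an atom of its body.

**Proof.** Call an atom *relevant* if it occurs in the body of a rule whose head has a literal in $E$. Suppose that the conclusion fails. Then every literal of $W(J)$ on a relevant atom lies in $E\cup W(J')$.

In the iteration that computes $W(J)$, let $I$ be the last stage disjoint from $E$. Every literal of $I$ on a relevant atom belongs to $W(J')$. The next stage contains a literal of $E$.

If this literal is positive, it is the head of a rule whose body is true in $I$. That body is also true in $W(J')$. So the literal is in $W(J')$, a contradiction.

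Otherwise, let $U=GUS(I)$ and $U'=\{a\in U\mid \mathtt{not}\ a\in E\}$. The set $U'$ is nonempty. We show that it is unfounded with respect to $W(J')$. Consider a rule with head in $U'$. It is a rule of $G$, and there are two cases.

1. It has an antimonotone literal that is false in $I$. This literal is then false in $W(J')$.
2. It has a monotone literal that is false in $I[U]$. Let $b$ be an atom of this literal that is false in $I[U]$. Then $\mathtt{not}\ b\in W(J)$, so $\mathtt{not}\ b$ lies in $W(J')$ or in $E$. In the latter case it does not lie in $I$, and hence $b\in U'$. In both cases $b$ is false in $W(J')[U']$. The monotone literal is therefore false in $W(J')[U']$.

It follows that the atoms of $U'$ are false in $W(J')$, which contradicts $E\subseteq D$. □

In particular, $J\subseteq J'$ implies $W(J)\subseteq W(J')$. Otherwise the lemma would apply with $E=D$, and $D\setminus E$ is empty.

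**Theorem 13** For infinitely many $N$ there are groups, bounds, and input atoms, $N$ groups and atoms in total, for which every ground substitute for (2) has size $\Omega(N^2/\log N)$.

**Proof.** Let $n=2^\ell$ with $\ell\ge1$. Take $\lfloor n/\ell\rfloor$ groups, each with bound $n$. The input atoms are $r(x,j)$ for each group $x$ and $0\le j\le\ell$, and $s(j,z)$ for $0\le j\le\ell$ and $1\le z\le2^j$. Thus $N=\Theta(n)$.

We consider only sets $J$ of the following form.

- They contain all atoms $r(x,\ell)$, and all atoms $s(j,z)$ with $j<\ell$.
- For some *level* $c\in\{0,\dots,n\}$, they contain $s(\ell,z)$ exactly when $z\le c$.
- The *bits* $r(x,0),\dots,r(x,\ell-1)$ of each group are arbitrary. They encode a number $a_x\in\{0,\dots,n-1\}$ in binary.

The count of $x$ over such a set is $a_x+c$.

Let $G$ be a substitute. For a standard literal $\lambda$ and a group $x$, define two numbers.

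- $u_x(\lambda)$ is the least level at which $\lambda\in W(J)$, when all bits of $x$ are set and no other bits are.
- $v_x(\lambda)$ is the least level at which $\lambda\in W(J)$, when no bit of $x$ is set and all other bits are.

If there is no such level, the value is $n+1$. Say that $\lambda$ *belongs to* $x$ if $u_x(\lambda)<v_x(\lambda)$.

A literal belongs to at most one group. Indeed, for $x\ne y$, monotonicity of $W$ gives $v_y(\lambda)\le u_x(\lambda)$ and $v_x(\lambda)\le u_y(\lambda)$. If $\lambda$ belonged to both, we would have
$$u_x(\lambda)<v_x(\lambda)\le u_y(\lambda)<v_y(\lambda)\le u_x(\lambda).$$

Now fix a group $x$ and a number $c\in\{1,\dots,n\}$. Define two sets $J$ and $J'$, both with $a_x=n-c$. In $J$, the level is $c$ and no bits of other groups are set. In $J'$, the level is $c-1$ and all bits of other groups are set.

Let $D=W(J)\setminus W(J')$. By monotonicity, every $\lambda\in D$ satisfies $u_x(\lambda)\le c\le v_x(\lambda)$. Hence every $\lambda\in D$ either belongs to $x$ or has $u_x(\lambda)=c$.

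Let $E$ be the set of literals of $D$ that belong to $x$. It contains $h(x)$, since $u_x(h(x))=1$ and $v_x(h(x))=n$. The only literal of $D$ on an input atom is $s(\ell,c)$. Both its numbers equal $c$, so it is not in $E$.

Lemma 12 now gives an occurrence of an atom in a rule body, together with two literals:

- a literal $\lambda$ on the head of that rule, which belongs to $x$;
- a literal $\lambda'$ on the occurring atom, with $u_x(\lambda')=c$.

The occurrence and the signs of $\lambda$ and $\lambda'$ determine the pair $(x,c)$, because $\lambda$ determines $x$ and then $\lambda'$ determines $c$. Each occurrence thus accounts for at most four pairs. The size of $G$ is at least $n\lfloor n/\ell\rfloor/4$. □

The contexts in Definition 4 can all be generated by one tight guarded program containing (2). By Theorem 6, that program is evaluated in time $O(N\log^3N)$, which is almost a factor of $N$ less than the time needed to write down a substitute.

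## 6. Related Work

The language, the operator $\mathcal W$, and the computation of greatest unfounded sets are due to Alviano et al. (2011). On this language their semantics agrees with one defined by Pelov, Denecker, and Bruynooghe (2007). Alviano et al. also observed experimentally that native aggregates outperform compiled ones. Theorem 13 proves a related separation at the level of non-ground rules. It does not apply to their Attacks rule, whose instantiation is linear.

Linear-time evaluation of stratified guarded rules without aggregates goes back to Gottlob, Grädel, and Veith (2002). Zhao, Deep, Koutris, Roy, and Tannen (2024) study small groundings, and lower bounds on groundings, for Datalog over semirings. In their setting values are propagated through the recursion, whereas here a count is compared with a bound and only the Boolean outcome is fed back.

For nonrecursive acyclic self-join-free queries, free-connexity is the conditional boundary of linear-time counting (Mengel, 2021). Proposition 9 is a version of that known boundary. The new content of Theorem 10 is the division of the free-connex shapes.

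The closest results concern queries under updates. Berkholz, Keppeler, and Schweikardt (2017) give dichotomies under insertions and deletions, and Wang and Hu (2026) study aggregates over semirings under updates. That line of work asks for query answers or aggregate values, while a monitor only has to detect crossings. Its lower bounds concern dynamic problems, while those of Section 4 concern a fixed program on a static database. Paths of length three also appear as the obstruction to *r-hierarchical* joins in the work of Hu and Yi (2019). Shallow shapes permit such paths when their inner variables are central.

Several of our tools are borrowed.

- The phases in Lemma 5 come from distributed threshold monitoring of sums (Cormode, Muthukrishnan, & Yi, 2011).
- Keeping ordered alarms at shared counters follows Qiao, Gan, and Tao (2016).
- Dai, Hu, and Yi (2024) round counts to powers of two along a join tree. Lemma 5 applies this rounding to changes since a checkpoint, in order to obtain exact answers.
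- The argument for Theorem 13 is related to the direct sum theorem of Galbiati and Fischer (1981) for monotone functions sharing at most one variable. Here the outputs share a whole chain of inputs, and the computation may be cyclic and may use unfounded sets.

## 7. Conclusion

For stratified or tight guarded programs with #count and one bound per group, polynomial data complexity improves to near-linear time on all shallow shapes. Under the sparse hyperclique hypothesis it does so on no other shape. Under the orthogonal vectors hypothesis, recursion can cost almost a full factor of $N$ on joins that are easy to count once. Unconditionally, context-independent instantiation can cost almost the same factor on a shallow rule.

Three questions remain open. We have not determined the exact exponent of each non-shallow shape. For programs with free-connex rules that are neither stratified nor tight, Proposition 1 gives a cubic bound, while our lower bound is quadratic. Finally, the dichotomy classifies shapes, so a particular program with a non-shallow rule may still be easy, and a classification of individual programs is not known.

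## References

Alviano, M., Calimeri, F., Faber, W., Leone, N., & Perri, S. (2011). Unfounded sets and well-founded semantics of answer set programs with aggregates. *Journal of Artificial Intelligence Research, 42*. arXiv:1401.4596.

Bagan, G., Durand, A., & Grandjean, E. (2007). On acyclic conjunctive queries and constant delay enumeration. In *Proceedings of CSL*.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM, 30*(3).

Berkholz, C., Keppeler, J., & Schweikardt, N. (2017). Answering conjunctive queries under updates. In *Proceedings of PODS*.

Brault-Baron, J. (2013). *De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre*. Ph.D. thesis, Université de Caen.

Cormode, G., Muthukrishnan, S., & Yi, K. (2011). Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms, 7*(2).

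Dai, B., Hu, X., & Yi, K. (2024). Reservoir sampling over joins. *Proceedings of the ACM on Management of Data, 2*(3).

Galbiati, G., & Fischer, M. J. (1981). On the complexity of 2-output Boolean networks. *Theoretical Computer Science, 16*.

Gottlob, G., Grädel, E., & Veith, H. (2002). Datalog LITE: A deductive query language with linear time model checking. *ACM Transactions on Computational Logic, 3*(1).

Hu, X., & Yi, K. (2019). Instance and output optimal parallel algorithms for acyclic joins. In *Proceedings of PODS*.

Mengel, S. (2021). A short note on the counting complexity of conjunctive queries. arXiv:2112.01108.

Mengel, S. (2025). Lower bounds for conjunctive query evaluation. arXiv:2506.17702.

Pelov, N., Denecker, M., & Bruynooghe, M. (2007). Well-founded and stable semantics of logic programs with aggregates. *Theory and Practice of Logic Programming, 7*(3).

Qiao, M., Gan, J., & Tao, Y. (2016). Range thresholding on streams. In *Proceedings of SIGMOD*.

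Van Gelder, A., Ross, K. A., & Schlipf, J. S. (1991). The well-founded semantics for general logic programs. *Journal of the ACM, 38*(3).

Wang, Q., & Hu, X. (2026). Answering conjunctive queries with aggregations under updates. arXiv:2607.23881.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science, 348*(2–3).

Yannakakis, M. (1981). Algorithms for acyclic database schemes. In *Proceedings of VLDB*.

Zhao, H., Deep, S., Koutris, P., Roy, S., & Tannen, V. (2024). Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436.
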